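\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Rate of Equivalence between Momentum\\ and Standard Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how far the heavy-ball and Nesterov iterates can move from those of the standard stochastic gradient method when both use the same data and the same effective step-size $\mu$. Yuan, Ying, and Sayed bounded the mean-square distance by $O(\mu^{3/2})$ at all times. We prove the optimal order $O(\mu^2)$, without their conditions on the Hessian and on fourth moments, through an explicit bound that holds for every momentum parameter $\beta<1$. For $\nu$-strongly convex risks with $\delta$-Lipschitz gradients, noise variance $\sigma^2$ and $\beta\ge1/2$, the worst-case steady-state distance is $\min\{1,\mu\delta/(1-\beta)\}\,\mu\sigma^2/\nu$ up to absolute constants. Quadratic risks with additive noise can fall short of this value by the full condition number. The order $O(\mu^2)$ extends to non-differentiable convex Lipschitz losses with a smooth risk, and we identify the H\"older exponent of the noise below which it fails. For non-convex risks that are strongly convex at infinity and have non-degenerate stationary points, equivalence holds uniformly over time and over bounded initial conditions exactly when there is only one stationary point.
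\end{abstract}

\section{Introduction}
Consider the task of minimizing a risk that is known only through samples of a loss,
\begin{equation}
\min_{w\in\R^M}\ J(w)=\E\,Q(w;\theta).
\end{equation}
Given streaming data $\theta_1,\theta_2,\ldots$ and a constant step-size $\mu>0$, the standard stochastic gradient method computes
\begin{equation}\label{sgd}
x_i=x_{i-1}-\mu\nabla Q(x_{i-1};\theta_i),\qquad i\ge1.
\end{equation}

\subsection{Acceleration Methods}
A momentum method with step-size $\mu_m$ and parameters $0\le\beta_1\le\beta<1$ computes instead
\begin{equation}\label{mom}
\begin{aligned}
\psi_{i-1}&=w_{i-1}+\beta_1(w_{i-1}-w_{i-2}),\\
w_i&=w_{i-1}+\beta(w_{i-1}-w_{i-2})-\mu_m\nabla Q(\psi_{i-1};\theta_i).
\end{aligned}
\end{equation}
The choice $\beta_1=0$ is the heavy-ball method \citep{polyak}, and $\beta_1=\beta$ is Nesterov's method \citep{nesterov}. Throughout, \eqref{sgd} and \eqref{mom} receive the same data and
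\begin{equation}
\mu=\mu_m/(1-\beta).
\end{equation}
We call $\E\|w_i-x_i\|^2$ the \emph{gap}.

The main theorem of \citet{yys} states that, for strongly convex risks and small $\mu$, the gap is $O(\mu^{3/2})$ at every $i$ and $O(\mu^2)$ as $i\to\infty$. It assumes a Lipschitz Hessian, gradient noise that is Lipschitz in fourth mean and has finite fourth moments, and $\beta$ bounded away from one. For least-mean-squares (LMS) problems, these authors obtain $O(\mu^2)$ at every $i$. Their simulations also show agreement on non-differentiable and non-convex problems, which their analysis does not cover.

\subsection{Rate of Equivalence}
Let $J$ be $\nu$-strongly convex with $\delta$-Lipschitz gradient, and let $\sigma^2$ bound the noise variance at the minimizer. The size of the gap is governed by
\begin{equation}\label{eps}
\varepsilon=\frac{\mu\delta}{1-\beta}=\frac{\mu_m\delta}{(1-\beta)^2}.
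\end{equation}
We establish four results.
\begin{enumerate}
\item The gap is $O(\mu^2)$ at every $i$, under second-moment conditions and with no condition on the continuity of the Hessian (Theorem~\ref{main}). The bound has absolute constants, and its step-size range does not depend on $\beta$.
\item For $\beta\ge1/2$, the worst-case steady-state gap is of order $\min\{1,\varepsilon\}\mu\sigma^2/\nu$, jointly in $\mu,\beta,\nu,\delta$ and $\sigma$ (Theorem~\ref{lower} and Corollary~\ref{minimax}). The lower bound rests on a new non-quadratic construction.
\item The order $\mu^2$ needs only noise that is H\"older continuous in mean square with exponent $1/2$. Convex Lipschitz losses with a smooth risk always have this property, and no smaller exponent suffices (Theorems~\ref{nonsmooth} and~\ref{rough}).
\item For a class of non-convex risks, the order $\mu^2$ holds at all times if there is one stationary point. With more than one, no bound that vanishes with $\mu$ holds uniformly over time and bounded initial conditions (Theorem~\ref{nonconvex}).
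\end{enumerate}

\subsection{Related Works in the Literature}
The closest work is that of \citet{yys}. To our knowledge, its $O(\mu^{3/2})$ estimate has remained the best stated all-time bound on the gap for general strongly convex risks. Later comparisons address other questions. \citet{wang} prove weak approximation of order $\sqrt{\mu/(1-\beta)}$ over $O(1/\mu)$ steps, allowing non-convex smooth risks and noise that grows as $\mu\to0$. They also obtain a common limit in distribution over $O(1/\mu^2)$ steps. The ratio $\mu/(1-\beta)$ in \eqref{eps} thus already appears in their work. \citet{ks} and \citet{cs} approximate momentum by modified equations or memoryless recursions on finite horizons, the latter to arbitrary order for sufficiently smooth losses. \citet{gitman} and \citet{pp} compare stationary covariances and high-dimensional risk curves for quadratic models.

Among recent studies of the momentum recursion itself, \citet{lzw} prove moment contraction and show that the last iterate has the same Gaussian limit as in the standard method. \citet{gj} bound the mean-square distance to the minimizer. Both concern the scale $\sqrt\mu$, whereas the distance studied here has scale $\mu$.

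Several of our tools are known. The auxiliary iterate $z_i$ below appears in \citet{gfj} and, as a transformed error vector, in \citet{yys}. Treating it as a perturbed stochastic gradient iterate is also the approach of \citet{lzw}. Our stability function is of the type used by \citet{gfj} and \citet{sgd}. The exponent $1/2$ parallels the uniqueness criterion of \citet{yw} for scalar diffusions. The non-convex proof uses a state-dependent metric, an idea from contraction analysis \citep{ls}.

\subsection{Outline of Paper}
Section~2 gives the assumptions and Section~3 a stability estimate. Section~4 contains the main theorem and the matching lower bound. Sections~5 and~6 treat non-differentiable losses and non-convex risks. The longer proofs are in the appendices.

\section{Stochastic Gradient Algorithms}
\begin{assumption}[\textbf{Conditions on risk function}]\label{A1}
$J$ is $\nu$-strongly convex and $\nabla J$ is $\delta$-Lipschitz, with $0<\nu\le\delta$.
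\end{assumption}

Let $w^o$ be the minimizer and put $P(w,x)=\ip{w-x}{\nabla J(w)-\nabla J(x)}$. We use the standard inequalities \citep[Section~2.1]{nesterov}
\begin{equation}\label{conv}
\begin{gathered}
\nu\|w-x\|^2\le P(w,x)\le\delta\|w-x\|^2,\qquad
\|\nabla J(w)-\nabla J(x)\|^2\le\delta P(w,x),\\
\tfrac\nu2\|w-w^o\|^2\le J(w)-J(w^o)\le P(w,w^o).
\end{gathered}
\end{equation}
Let $\F_i$ be generated by the data up to time $i$. The gradient noise is $s_i(w)=\nabla Q(w;\theta_i)-\nabla J(w)$.

\begin{assumption}[\textbf{Conditions on gradient noise}]\label{A2}
There are $\sigma,L,\xi\ge0$ and $\alpha\in(0,1/2]$ such that, for $\F_{i-1}$-measurable $w$ and $x$, we have $\E[s_i(w)\mid\F_{i-1}]=0$ and
\begin{align}
\E[\|s_i(w)\|^2\mid\F_{i-1}]&\le\sigma^2+L\,P(w,w^o),\label{n1}\\
\E[\|s_i(w)-s_i(x)\|^2\mid\F_{i-1}]&\le L\,P(w,x)+\xi\|w-x\|^{2\alpha}.\label{n2}
\end{align}
\end{assumption}

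These conditions are used only at the points where the algorithms evaluate gradients. \citet{yys} bound the left sides of \eqref{n1} and \eqref{n2} by $\sigma^2+\gamma^2\|w-w^o\|^2$ and $\xi_1\|w-x\|^2$. By \eqref{conv}, their setting is covered by $L=\max\{\gamma^2,\xi_1\}/\nu$ and $\xi=0$. Exponents $\alpha\in(1/2,1)$ need no separate treatment, since then $t^{2\alpha}\le t+t^2$ for $t\ge0$.

\section{Momentum Acceleration}
\subsection{Momentum Stochastic Gradient Method}
Write $b=1-\beta$ and $\beta'=\beta-\beta_1b$. Then $\beta^2\le\beta'\le\beta$ and $1-\beta'=b(1+\beta_1)$. Define
\[
u_i=(w_i-w_{i-1})/b,\qquad z_i=w_i+\beta u_i,\qquad g_i=\nabla Q(\psi_{i-1};\theta_i).
\]

\begin{lemma}[\textbf{Extended recursion}]\label{ext}
We have $w_i=z_i-\beta u_i$, $\psi_i=z_i-\beta'u_i$, and
\[
z_i=z_{i-1}-\mu g_i,\qquad u_i=\beta u_{i-1}-\mu g_i,\qquad
\psi_i=\psi_{i-1}+b\beta'u_{i-1}-b(1+\beta_1)\mu g_i .
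\]
\end{lemma}
\begin{proof}
The first two identities follow from the definitions. Dividing \eqref{mom} by $b$ gives the recursion for $u_i$. Then $z_i=w_{i-1}+u_i=z_{i-1}-\mu g_i$. The last identity follows by forming $z_i-\beta'u_i$.
\end{proof}

Unless stated otherwise, the algorithms have a \emph{common start}: $w_{-1}=w_0=x_0$ is deterministic. We put $R=\|x_0-w^o\|$. \citet{yys} give the momentum method one preliminary step, $w_{-1}=x_0$ and $w_0=x_0-\mu_m\nabla Q(x_0;\theta_0)$. We call this the \emph{shifted start}.

\subsection{Mean-Square Error Stability}
Set
\[
V_i=\|z_i-w^o\|^2+\|u_i\|^2+\frac{4\mu}{b}\big(J(\psi_i)-J(w^o)\big),\qquad
\rho=1-\tfrac16\min\{\mu\nu,b\}.
\]

\begin{theorem}[\textbf{Mean-square stability}]\label{stab}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\mu(\delta+L)\le1/8$. For every $\beta\in[0,1)$ and either start,
\begin{align}
\E V_{i+1}&\le\rho\,\E V_i-\tfrac\mu2\,\E P(\psi_i,w^o)+3\mu^2\sigma^2,\label{Vrec}\\
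\E V_i&\le(1+2\varepsilon)\rho^iR^2+3\mu^2\sigma^2/(1-\rho),\label{Vbd}\\
\E\|w_i-w^o\|^2&\le2(1+2\varepsilon)\rho^iR^2+36\mu\sigma^2/\nu.\label{msd}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

\section{Equivalence in the Strongly Convex Case}
\subsection{Upper Bound}
\begin{theorem}[\textbf{Equivalence for general risks}]\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\mu(\delta+L)\le1/8$. For all $0\le\beta_1\le\beta<1$ and all $i\ge0$,
\begin{equation}\label{mainbd}
\E\|w_i-x_i\|^2\le84\beta^2\varepsilon(\varepsilon+\mu L)\rho^iR^2
+552\beta^2\min\{1,\varepsilon\}\frac{\mu\sigma^2}{\nu}
+24\Big(\frac{\mu\xi}{\nu}\Big)^{1/(1-\alpha)}.
\end{equation}
For the shifted start, the same bound holds after adding $82\rho^i\mu^2\big(\sigma^2+\delta(\delta+L)R^2\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

If $\xi=0$ or $\alpha=1/2$, then for fixed $\beta$ and either start,
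\begin{equation}\label{musq}
\sup_{i\ge0}\E\|w_i-x_i\|^2=O(\mu^2).
\end{equation}
This covers every problem in the main theorem of \citet{yys}. When $\xi=0$, the steady-state gap is $O\big(\delta\sigma^2\mu^2/(\nu(1-\beta))\big)$, which is smaller by a factor $\delta/\nu$ than their bound for LMS.

Their proof linearizes each recursion around $w^o$ and then compares two random Hessians, which is where fourth moments enter. We apply \eqref{conv} directly to the two points $\psi_i$ and $x_i$. The second inequality in \eqref{conv} is what reduces the dependence on $\delta/\nu$ from quadratic to linear.

\subsection{Lower Bound}
Call a problem \emph{additive} if $J$ is infinitely differentiable and satisfies Assumption~\ref{A1}, $Q(w;\theta)=J(w)-\ip\theta w$, and the $\theta_i$ are i.i.d.\ with mean zero and $\|\theta_i\|\le\sigma$. Assumption~\ref{A2} then holds with $L=\xi=0$.

\begin{theorem}[\textbf{Optimality}]\label{lower}
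There is an absolute constant $c>0$ with the following properties. Let $0<\nu\le\delta$, $\mu\delta\le1/8$, $\beta\in[1/2,1)$ and $\beta_1\in[0,\beta]$.
\begin{enumerate}
\item[(a)] For each $\sigma>0$, some additive problem, started at $w^o$, has
\[
\liminf_{i\to\infty}\E\|w_i-x_i\|^2\ge c\min\{1,\varepsilon\}\,\mu\sigma^2/\nu.
\]
\item[(b)] For $J(w)=\delta w^2/2$ without noise, $\sup_i|w_i-x_i|^2\ge c\min\{1,\varepsilon\}^2R^2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Combining Theorems~\ref{main} and~\ref{lower}(a) gives the worst case.

\begin{corollary}[\textbf{Worst-case gap}]\label{minimax}
Let $\beta\in[1/2,1)$ and $\mu(\delta+L)\le1/8$. Over all dimensions and all problems satisfying Assumptions~\ref{A1} and~\ref{A2} with $\xi=0$,
\[
c\min\{1,\varepsilon\}\frac{\mu\sigma^2}{\nu}\ \le\
\sup\ \limsup_{i\to\infty}\E\|w_i-x_i\|^2\ \le\
552\min\{1,\varepsilon\}\frac{\mu\sigma^2}{\nu}.
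\]
\end{corollary}

Part (b) shows that the transient term in \eqref{mainbd}, maximized over $i$, also has the right order when $L=0$ and $\varepsilon\le1$. The problem in part (a), including its dimension and the Lipschitz constant of its Hessian, depends on the parameters. The exponent in \eqref{musq} is already attained by one fixed scalar quadratic problem; see \eqref{scalar}.

\subsection{Interpretation of Equivalence Result}
The worst-case steady-state error of the standard method is of order $\mu\sigma^2/\nu$. By Corollary~\ref{minimax}, the worst-case gap is negligible on this scale if and only if $\mu_m\delta\ll(1-\beta)^2$.

Quadratic risks with i.i.d.\ additive noise do not reveal the size of the gap. Applying Theorem~\ref{main} in each eigendirection bounds their steady-state gap by $552\mu^2\sigma^2/(1-\beta)$. For $\varepsilon\le1$, the worst case is larger by the factor $\delta/\nu$.

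The reason is that momentum absorbs each noise sample gradually, so it passes through points that the standard method jumps over. A convex risk can detect those points in its strongly curved coordinates and respond with a small force on a weakly curved coordinate. This force has a constant sign, and its effect accumulates.

\section{Equivalence in the Non-Differentiable Case}
In this section $\nabla Q$ may be any measurable choice of subgradient.

\begin{theorem}[\textbf{Equivalence for convex Lipschitz losses}]\label{nonsmooth}
Let the data be i.i.d.\ and let $Q(w;\theta)=q(w;\theta)+r(w)$, where $q(\cdot;\theta)$ is convex and $K$-Lipschitz and $r$ is convex and differentiable. If $J$ satisfies Assumption~\ref{A1}, then Assumption~\ref{A2} holds with
\[
\sigma=K,\qquad L=0,\qquad\alpha=1/2,\qquad\xi=2K\delta\sqrt M.
\]
Consequently \eqref{mainbd} holds for $\mu\delta\le1/8$, and so does \eqref{musq}.
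\end{theorem}
\begin{proof}See Appendix~\ref{app:nonsmooth}.\end{proof}

An example is regularized least-absolute-deviation regression, with $q=|d-\ip hw|$ and $r=\nu\|w\|^2/2$. Suppose $\|h\|\le K$ and the conditional density of $d$ given $h$ is at most $f_0$. Then $\nabla\E q=\E\big[h\big(2\,\mathbb P(d\le\ip hw\mid h)-1\big)\big]$, so Assumption~\ref{A1} holds with $\delta=\nu+2f_0K^2$.

For rougher noise, the power of $\mu$ in the last term of \eqref{mainbd} is exact.

\begin{theorem}[\textbf{Critical H\"older exponent}]\label{rough}
For each $\alpha\in(0,1/2)$ there is a scalar problem with i.i.d.\ data that satisfies Assumptions~\ref{A1} and~\ref{A2} with $\nu=\delta=\sigma=1$, $L=0$ and $\xi=2$, and has the following property. For fixed $\beta\in(0,1)$ and $\beta_1\in[0,\beta]$, and for $x_0=w^o$, there is $c>0$ such that, for all small $\mu$,
\[
\limsup_{i\to\infty}\E|w_i-x_i|^2\ge c\,\mu^{1/(1-\alpha)}.
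\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rough}.\end{proof}

\section{Equivalence in the Non-Convex Case}
The next assumption replaces Assumptions~\ref{A1} and~\ref{A2}. It still allows sample gradients to be discontinuous.

\begin{assumption}[\textbf{Conditions for non-convex risks}]\label{A3}
$J$ is twice continuously differentiable, $\|\nabla^2J\|\le\delta$, and $\nabla^2J\succeq\nu I$ outside a ball, for some $\nu>0$. The Hessian is nonsingular at every stationary point. The noise has conditional mean zero, and the left sides of \eqref{n1} and \eqref{n2} are at most $\sigma^2+\gamma^2\|w\|^2$ and $\xi_1\|w-x\|^2+\xi\|w-x\|$, respectively.
\end{assumption}

\begin{theorem}[\textbf{Equivalence for non-convex risks}]\label{nonconvex}
Let Assumption~\ref{A3} hold.
\begin{enumerate}
\item[(a)] Suppose $J$ has one stationary point. There are $\mu_0,C>0$, depending only on $J$ and the noise constants, such that for all $\beta\in[0,1)$ and $\mu\le\mu_0(1-\beta)$,
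\[
\sup_{i\ge0}\E\|w_i-x_i\|^2\le C(1+\|x_0\|^2)\frac{\mu^2}{(1-\beta)^2}.
\]
\item[(b)] Suppose $J$ has more than one stationary point. There are a stationary point $w^*$ and $c>0$, depending only on $J$, such that the following holds for all $\beta\in(0,1)$ and $\mu\le(1-\beta)/(4\delta)$. Every neighborhood of $w^*$ contains a common start from which the noiseless recursions satisfy $\sup_i\|w_i-x_i\|\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nonconvex}.\end{proof}

The starting point in part (b) depends on the algorithm parameters. The result excludes bounds that are uniform over bounded sets of starts. It does not exclude equivalence from a particular start or over a finite horizon.

\section{Conclusion}
The mean-square distance between momentum and standard stochastic gradient iterates is $O(\mu^2)$ at all times, and this order is optimal. For $\beta\ge1/2$, its worst-case steady-state value is now known up to absolute constants. The order $\mu^2$ extends to non-differentiable convex losses with a smooth risk, and to non-convex risks under Assumption~\ref{A3} with one stationary point. We have not shown optimality of the transient term when $\varepsilon>1$ or $L>0$, or of the dimension factor in Theorem~\ref{nonsmooth}.

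\appendix
\bigskip
\noindent In one-step calculations below, unindexed quantities are taken at time $i$, a superscript $+$ denotes time $i+1$, and $\E_i=\E[\,\cdot\mid\F_i]$. All iterates are square integrable, by induction from the growth bounds on $\nabla J$ and on the noise. We write
\[
\Delta=z-x,\qquad d=\psi-x=\Delta-\beta'u,\qquad\text{so that}\quad w-x=\Delta-\beta u.
\]

\section{Proof of Theorem~\ref{stab}}\label{app:stab}
Put $p=\nabla J(\psi)$, $F=J(\psi)-J(w^o)$, $G=P(\psi,w^o)$ and $S=\E_i\|s_{i+1}(\psi)\|^2$. Lemma~\ref{ext} and the $\delta$-Lipschitz property of $\nabla J$ give
\begin{align*}
\E_i\|z^+-w^o\|^2&=\|z-w^o\|^2-2\mu G-2\mu\beta'\ip up+\mu^2(\|p\|^2+S),\\
\E_i\|u^+\|^2&=\beta^2\|u\|^2-2\mu\beta\ip up+\mu^2(\|p\|^2+S),\\
\E_iF^+&\le F+b\beta'\ip up-b(1+\beta_1)\mu\|p\|^2+\delta b^2\big(\|u\|^2+4\mu^2\|p\|^2+2\mu^2S\big).
\end{align*}
Multiply the third line by $4\mu/b$ and add the three lines. Since $\mu\delta\le1/8$, the last bracket contributes at most $\frac b2\|u\|^2+2\mu^2\|p\|^2+\mu^2S$. The inner products add up to
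\[
-2\mu\beta_1b\ip up\le4\beta_1\mu^2\|p\|^2+\tfrac14\beta_1b^2\|u\|^2.
\]
The terms in $\|p\|^2$ now cancel. Also $-(1-\beta^2)+b/2+\beta_1b^2/4\le-b/2$. Using $S\le\sigma^2+LG$ and $\mu L\le1/8$, we obtain
\[
\E_iV^+\le V-\tfrac32\mu G-\tfrac b2\|u\|^2+3\mu^2\sigma^2.
\]
By \eqref{conv} and $\|z-w^o\|^2\le2\|\psi-w^o\|^2+2\|u\|^2$,
\[
V\le\Big(\frac2\nu+\frac{4\mu}b\Big)G+3\|u\|^2\le\frac{\mu G+\frac b2\|u\|^2}{1-\rho}.
\]
This proves \eqref{Vrec}. A common start has $V_0\le(1+2\varepsilon)R^2$, and iteration gives \eqref{Vbd}. The shifted start is the same momentum recursion begun one step earlier, so \eqref{Vbd} holds for it too.

We always have $\|w-w^o\|^2\le2V$. We also have
\[
\|w-w^o\|^2\le2\|\psi-w^o\|^2+2b^2\|u\|^2\le\frac{4F}\nu+2b^2\|u\|^2\le\frac b{\mu\nu}V.
\]
Use the first bound if $\mu\nu\le b$ and the second otherwise. Then \eqref{Vbd} yields \eqref{msd}.\qed

\section{Proof of Theorem~\ref{main}}\label{app:main}
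Suppose first that $\varepsilon>1$. Then $b<1/8$, so $\beta>7/8$. Theorem~\ref{stab}, applied with zero momentum, gives $\E\|x_i-w^o\|^2\le3\rho^iR^2+36\mu\sigma^2/\nu$. Together with \eqref{msd}, this bounds the gap by $18\varepsilon\rho^iR^2+144\mu\sigma^2/\nu$ for either start, which implies \eqref{mainbd}.

From now on $\varepsilon\le1$. Then $\mu\nu\le b$ and $\rho=1-\mu\nu/6$. Put
\[
\eta=\varepsilon+\mu L\le9/8,\qquad\Xi=(\mu\xi/\nu)^{1/(1-\alpha)},\qquad
D_i=\E\|\Delta_i\|^2,\qquad U_i=\E\|u_i\|^2.
\]

\paragraph{Recursion for $D_i$.} Let $v=\nabla J(\psi)-\nabla J(x)$ and $P=P(\psi,x)$. By Lemma~\ref{ext} and \eqref{n2},
\[
\E_i\|\Delta^+\|^2\le\|\Delta\|^2-2\mu P-2\mu\beta'\ip uv+\mu^2\big(\|v\|^2+LP+\xi\|d\|^{2\alpha}\big).
\]
Since $\|v\|^2\le\delta P$, we have $2\beta'|\ip uv|\le2\delta\beta^2\|u\|^2+P/2$ and $\mu(\|v\|^2+LP)\le P/8$. Hence
\[
\E_i\|\Delta^+\|^2\le\|\Delta\|^2-\mu\nu\|d\|^2+2\mu\delta\beta^2\|u\|^2+\mu^2\xi\|d\|^{2\alpha}.
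\]
For $A,t\ge0$ we have $At^\alpha\le t+A^{1/(1-\alpha)}$, as one sees by comparing $t$ with $A^{1/(1-\alpha)}$. Taking $A=2\mu\xi/\nu$ bounds the last term by $\frac{\mu\nu}2\|d\|^2+2\mu\nu\Xi$. Finally, $\|d\|^2\ge\frac12\|\Delta\|^2-\beta^2\|u\|^2$ and $\mu\nu\le\mu\delta=\varepsilon b$. Therefore
\begin{equation}\label{Drec}
D_{i+1}\le(1-\mu\nu/4)D_i+\tfrac52\beta^2\varepsilon b\,U_i+2\mu\nu\Xi.
\end{equation}

\paragraph{Recursion for $U_i$.} Convexity gives $\|\beta u-\mu\nabla J(\psi)\|^2\le\beta\|u\|^2+\mu^2\|\nabla J(\psi)\|^2/b$. With \eqref{conv} and \eqref{n1}, this yields
\begin{equation}\label{Urec}
U_{i+1}\le\beta U_i+\eta\mu\,\E P(\psi_i,w^o)+\mu^2\sigma^2.
\end{equation}

\paragraph{Combining the recursions.} Let $W_i=D_i+5\beta^2\varepsilon U_i+10\beta^2\varepsilon\eta\,\E V_i$. Add \eqref{Drec}, \eqref{Urec} and \eqref{Vrec} with these weights. The terms in $\E P(\psi_i,w^o)$ cancel, and the coefficient of $U_i$ is $5\beta^2\varepsilon(1-b/2)$. Thus
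\[
W_{i+1}\le\rho W_i+39\beta^2\varepsilon\mu^2\sigma^2+2\mu\nu\Xi,
\]
and so
\begin{equation}\label{Dbd}
D_i\le\rho^iW_0+234\beta^2\varepsilon\mu\sigma^2/\nu+12\Xi.
\end{equation}

Next, $\mu P(\psi_i,w^o)\le2\varepsilon bV_i$, and \eqref{Vbd} gives $\E V_i\le3\rho^iR^2+18\mu\sigma^2/\nu$. Insert these bounds in \eqref{Urec}. Since $b\sum_{j<i}\beta^{i-1-j}\rho^j\le b\rho^i/(\rho-\beta)\le2\rho^i$ and $\mu^2/b\le\varepsilon\mu/\nu$, iteration gives
\begin{equation}\label{Ubd}
U_i\le\rho^iU_0+12\varepsilon\eta\rho^iR^2+42\varepsilon\mu\sigma^2/\nu.
\end{equation}
The gap is at most $2D_i+2\beta^2U_i$. A common start has $D_0=U_0=0$ and $W_0\le30\beta^2\varepsilon\eta R^2$, which proves \eqref{mainbd}.

The shifted start has $\Delta_0=u_0=-\mu\nabla Q(x_0;\theta_0)$. Hence $D_0=U_0\le\bar U$, where $\bar U=\mu^2(\sigma^2+\delta(\delta+L)R^2)$. One application of \eqref{Vrec} gives $\E V_0\le3R^2+3\mu^2\sigma^2$. So the bound on $W_0$ grows by at most $40\bar U$, and the bound on the gap by at most $82\rho^i\bar U$.\qed

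\section{Proof of Theorem~\ref{lower}}\label{app:lower}
\subsection{Scalar responses}
Consider a scalar coordinate started at zero. Suppose its stochastic gradient at step $i$ equals $\lambda$ times the query point, minus $e_i/\mu$. The inputs $e_i$ are arbitrary and may depend on the iterates. By linearity,
\begin{equation}\label{resp}
\psi_i=\sum_{k<i}h_ke_{i-k},\qquad w_i=\sum_{k<i}m_ke_{i-k},\qquad
x_i=\sum_{k<i}(1-\mu\lambda)^ke_{i-k},
\end{equation}
where each algorithm has its own inputs. For $\lambda=0$, Lemma~\ref{ext} gives the responses $h_k^0=1-\beta'\beta^k$ and $m_k^0=1-\beta^{k+1}$, both in $[0,1]$. In general,
\begin{equation}\label{volt}
h_k=h_k^0-\mu\lambda\sum_{j<k}h^0_{k-1-j}h_j,\qquad
m_k=m_k^0-\mu\lambda\sum_{j<k}m^0_{k-1-j}h_j.
\end{equation}
The linear recursion for $(z,u)$ has characteristic polynomial
\begin{equation}\label{char}
\pi_\lambda(r)=(r-1)(r-\beta)+\mu\lambda b\big((1+\beta_1)r-\beta_1\big).
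\end{equation}

\begin{lemma}[\textbf{Impulse responses}]\label{imp}\leavevmode
\begin{enumerate}
\item[(i)] Let $\beta>0$ and $0<\mu\lambda\le b/4$. Both roots of $\pi_\lambda$ lie in $(\beta,1)$. Each of the three response sequences in \eqref{resp} is nonnegative and has sum $1/(\mu\lambda)$. Moreover, $|h_k-h_k^0|\le\mu\lambda k$.
\item[(ii)] Let $\beta\ge1/2$ and $0<\mu\lambda\le1$. Then $(1-\mu\lambda)^k-m_k\ge1/6$ for $0\le k\le\frac18\min\{1/b,1/(\mu\lambda)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\pi_\lambda(\beta)=\mu\lambda b\beta'>0$, $\pi_\lambda(1-b/2)<0$ and $\pi_\lambda(1)=\mu\lambda b>0$. This locates the roots $r_1,r_2$. From \eqref{volt},
\[
\sum_kh_kt^k=\frac{b(1+\beta_1-\beta_1t)}{(1-r_1t)(1-r_2t)},\qquad
\sum_km_kt^k=\frac{b}{(1-r_1t)(1-r_2t)}.
\]
The series $(1+\beta_1-\beta_1t)/(1-r_2t)$ has positive coefficients, because $(1+\beta_1)r_2-\beta_1>\beta'>0$. So $h_k,m_k\ge0$, and setting $t=1$ gives the sums. Now \eqref{volt} implies $h_k\le1$, and then $|h_k-h^0_k|\le\mu\lambda k$.

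(ii) In this range, induction in \eqref{volt} gives $|h_k|\le8/7$. Also $\beta^{k+1}\ge\frac12(1-bk)\ge7/16$. Hence $m_k\le9/16+1/7$, whereas $(1-\mu\lambda)^k\ge7/8$. The difference exceeds $1/6$.
\end{proof}

For part (b), subtract $x_0$ from both trajectories. This gives \eqref{resp} with $\lambda=\delta$ and $e_i=-\mu\delta x_0$. Summing over the range in Lemma~\ref{imp}(ii) gives an index $i$ with $|w_i-x_i|\ge\min\{1,\varepsilon\}R/48$.

Likewise, for $J(w)=\nu w^2/2$ with independent symmetric noise $\theta_i=\pm\sigma$,
\begin{equation}\label{scalar}
\lim_{i\to\infty}\E|w_i-x_i|^2=\mu^2\sigma^2\sum_{k\ge0}\big((1-\mu\nu)^k-m_k\big)^2
\ge\frac1{288}\min\Big\{1,\frac{\mu\nu}b\Big\}\frac{\mu\sigma^2}\nu.
\end{equation}

\subsection{Construction of the risk}
In $\R^2$, the compact set $\Sigma=\{\pm(t,t):1/4\le t\le3/4\}$ is disjoint from the closed set $Z=\{(p_1,p_2):|p_2|\le p_1^2\}$. Fix once and for all $\varepsilon_0\in(0,1/2]$ and a smooth, compactly supported $B:\R^2\to[0,1]$ that vanishes on $Z$ and equals one within sup-norm distance $\varepsilon_0$ of $\Sigma$. Fix also a smooth $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$.

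Assume for now that $\varepsilon\le\varepsilon_0$ and $\delta\ge8\nu$. Put
\[
a=\frac{\mu\sigma}{\sqrt2},\qquad\ell=\frac a{\sqrt b},\qquad T=\ell\sqrt{\delta/\nu},
\qquad\text{so that}\quad T^2=\frac{\varepsilon\mu\sigma^2}{2\nu}.
\]
For $y=(y^{(1)},\ldots,y^{(N)})\in(\R^2)^N$, with $N$ chosen later, define
\[
\Lambda(y)=8b\sum_{j=1}^NB(y^{(j)}/a)^2,\qquad\Phi(y)=\chi(\Lambda(y)).
\]
Differentiation gives $\|\nabla\Lambda\|^2\le C\Lambda/\ell^2$ with $C$ absolute. The Hessian of $\Lambda$ is block diagonal and has norm at most $C/\ell^2$. The derivatives of $\chi$ vanish where $\Lambda\ge1$. Hence there is an absolute $C_1\ge1$, independent of $N$, such that
\begin{equation}\label{Phi}
0\le\Phi\le1,\qquad\|\nabla\Phi\|\le C_1/\ell,\qquad\|\nabla^2\Phi\|\le C_1/\ell^2.
\end{equation}

Let $c_0=1/(56C_1^2)$, and let $H$ be block diagonal with $N$ blocks $\mathrm{diag}(\delta/4,\delta/2)$. On $\R\times(\R^2)^N$ define
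\[
J(\tau,y)=\nu\tau^2+\tfrac12\ip y{Hy}-c_0\delta\ell^2\sin(\tau/T)\,\Phi(y).
\]
By \eqref{Phi}, the second derivative of the last term in a direction $(t,v)$ has absolute value at most
\[
c_0\big(\nu t^2+2C_1\sqrt{\nu\delta}\,|t|\,\|v\|+C_1\delta\|v\|^2\big)\le\tfrac18\big(\nu t^2+\delta\|v\|^2\big).
\]
Since $\delta\ge8\nu$, Assumption~\ref{A1} follows. The nonnegative function $\Phi$ vanishes at zero, so $\nabla J(0)=0$ and $w^o=0$.

Each $\theta_i$ equals $\pm(\sigma/\sqrt2)(1,1)$ in one block of $y$ and is zero elsewhere. The block and the sign are uniform, and the $\theta_i$ are independent. This is an additive problem. Lemma~\ref{imp}(i) applies to all three curvatures $2\nu$, $\delta/4$ and $\delta/2$.

\subsection{The function $\Phi$ separates the algorithms}
Write $\psi_i=(\tau_i^\psi,y_i^\psi)$, and similarly for $x_i$ and $w_i$. For either algorithm, the $y$-coordinates obey \eqref{resp} with curvatures $\delta/4$ and $\delta/2$. Their input is $\mu\theta_i$ plus a vector of norm at most $\mu c_0C_1\delta\ell$. By Lemma~\ref{imp}(i), the total response to these extra vectors has norm at most $(4+2)c_0C_1\ell$ at all times.

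The responses are summable. We can therefore choose an integer $n>2/b$, independent of $N$, such that the noise samples with lag $k\ge n$ contribute at most $c_0C_1\ell$ in norm, for every realization. For $i\ge n$, let $Y_i^\psi$ and $Y_i^x$ be the linear responses to the most recent $n$ samples. By \eqref{Phi},
\begin{equation}\label{close}
|\Phi(y_i^\psi)-\Phi(Y_i^\psi)|\le7c_0C_1^2=\tfrac18,\qquad
|\Phi(y_i^x)-\Phi(Y_i^x)|\le\tfrac18.
\end{equation}
Take $N=4n^2$. With probability at least $7/8$, these $n$ samples occupy distinct blocks. We claim that, on this event, $\Phi(Y_i^x)=0$ and $\Phi(Y_i^\psi)=1$.

Every nonzero block of $Y_i^x/a$ has the form $\pm\big((1-\mu\delta/4)^k,(1-\mu\delta/2)^k\big)$. This point lies in $Z$, because $0\le1-\mu\delta/2\le(1-\mu\delta/4)^2$. Zero blocks also lie in $Z$. Hence $\Phi(Y_i^x)=0$.

For momentum, we first show that at least $1/(8b)$ lags $k$ satisfy $\beta'\beta^k\in[1/4,3/4]$. If $\beta'\le3/4$, then $b\ge1/8$, and $k=0$ qualifies because $\beta'\ge\beta^2\ge1/4$. Otherwise the sequence $\beta'\beta^k$ crosses the whole interval in steps of size at most $b$, so at least $\lfloor1/(2b)\rfloor\ge1/(8b)$ lags qualify.

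Each such lag has $k\le(\ln4)/b<2/b$. By Lemma~\ref{imp}(i), the corresponding block of $Y_i^\psi/a$ is within sup-norm distance $(\mu\delta/2)(2/b)=\varepsilon\le\varepsilon_0$ of $\pm(h_k^0,h_k^0)\in\Sigma$. So $B=1$ on these blocks and $\Lambda(Y_i^\psi)\ge1$. This proves the claim. With \eqref{close}, it gives
\begin{equation}\label{sep}
\E\Phi(y_i^\psi)\ge3/4,\qquad\E\Phi(y_i^x)\le1/4\qquad(i\ge n).
\end{equation}

\subsection{The weakly curved coordinate}
The $\tau$-coordinate obeys \eqref{resp} with $\lambda=2\nu$ and input $\mu c_0\nu T\cos(\tau/T)\Phi(y)$, evaluated at the query point. Lemma~\ref{imp}(i) gives $|\tau_i^\psi|,|\tau_i^x|\le c_0T/2$, so the cosine always lies in $[1/2,1]$. Take expectations in \eqref{resp} and use \eqref{sep}. Since the responses are nonnegative with sum $1/(2\mu\nu)$,
\[
\liminf_{i\to\infty}\E\tau_i^w\ge\frac{c_0T}2\cdot\frac38,\qquad
\limsup_{i\to\infty}\E\tau_i^x\le\frac{c_0T}2\cdot\frac14.
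\]
By Jensen's inequality,
\[
\liminf_{i\to\infty}\E\|w_i-x_i\|^2\ge\Big(\frac{c_0T}{16}\Big)^2=\frac{c_0^2}{512}\,\frac{\varepsilon\mu\sigma^2}\nu.
\]

It remains to remove the two restrictions on the parameters. Let $\delta'=\min\{\delta,\varepsilon_0b/\mu\}$, so that $\mu\delta'/b=\min\{\varepsilon,\varepsilon_0\}$. If $\delta'\ge8\nu$, use the construction with $\delta'$ in place of $\delta$. Otherwise $\mu\nu/b>\min\{\varepsilon,\varepsilon_0\}/8$, and we use \eqref{scalar}. Since $\min\{\varepsilon,\varepsilon_0\}\ge\varepsilon_0\min\{1,\varepsilon\}$, part (a) follows in both cases.\qed

\section{Proof of Theorem~\ref{nonsmooth}}\label{app:nonsmooth}
The function $j=\E q=J-r$ is differentiable. Fix $w$ and a coordinate vector $e$. The sum of one-sided derivatives $q'(w;e)+q'(w;-e)$ is nonnegative, and by dominated convergence its mean is zero. So all partial derivatives of $q$ exist at $w$ almost surely. By convexity, $q$ is then differentiable at $w$, and $\E\nabla q(w)=\nabla j(w)$. Thus the noise has mean zero and second moment at most $K^2$.

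Convolve $q$, $j$, $J$ and $r$ with a smooth probability density supported in the ball of radius $t$, and denote the results by a subscript $t$. Then $\nabla^2q_t\succeq0$ and
\[
\E\nabla^2q_t=\nabla^2J_t-\nabla^2r_t\preceq\delta I.
\]
For $A\succeq0$ and a unit vector $e$, we have $\|Ae\|^2\le\mathrm{tr}(A)\ip e{Ae}$. The Cauchy--Schwarz inequality therefore gives $\E\|\nabla^2q_t\,e\|\le\sqrt{M\delta\cdot\delta}$. Integrating along the segment from $x$ to $w$,
\[
\E\|\nabla q_t(w)-\nabla q_t(x)\|\le\delta\sqrt M\,\|w-x\|.
\]
The subdifferential of a convex function is continuous at points of differentiability. Hence $\nabla q_t\to\nabla q$ almost surely at $w$ and at $x$, and bounded convergence gives the same inequality for $q$. Since $\|\nabla q(w)-\nabla q(x)\|\le2K$,
\[
\E\|s_i(w)-s_i(x)\|^2\le\E\|\nabla q(w)-\nabla q(x)\|^2\le2K\delta\sqrt M\,\|w-x\|.
\]
The conditional statements follow because $\theta_i$ is independent of $\F_{i-1}$.\qed

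\section{Proof of Theorem~\ref{rough}}\label{app:rough}
Let $s_i(\cdot)$ be independent continuous centered Gaussian processes on $\R$ with covariance $\exp(-|w-x|^{2\alpha})$. This kernel is positive definite, being the characteristic function of a symmetric stable law, and Kolmogorov's criterion gives a continuous version. Set $Q(w;\theta_i)=w^2/2+\int_0^ws_i(t)\,dt$. The variance of $s_{i+1}(\psi)-s_{i+1}(x)$ given $\F_i$ is $N(d)=2(1-e^{-|d|^{2\alpha}})$, and
\[
\min\{1,|d|^{2\alpha}\}\le N(d)\le2\min\{1,|d|^{2\alpha}\}.
\]
So the assumptions hold with the stated constants. Below, constants depend only on $\alpha,\beta,\beta_1$, and $\mu$ is small. By \eqref{Dbd} and \eqref{Ubd},
\begin{equation}\label{rb}
\sup_i\E u_i^2\le C\mu^2,\qquad\sup_i\E\Delta_i^2\le C\mu^{1/(1-\alpha)}.
\end{equation}

Given $\F_{i-1}$, the variable $d_i$ is Gaussian. Its random part is $\mu\big(s_i(x_{i-1})-(1-\beta')s_i(\psi_{i-1})\big)$, whose standard deviation is at least $\mu\beta'$. Hence $\mathbb P(|d_i|<\mu\beta'/2)\le1/\sqrt{2\pi}<0.4$. By \eqref{rb} and Chebyshev's inequality, there is $C'$ such that
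\[
\mathcal E_i=\{\mu\beta'/2\le|d_i|\le1,\ |u_i|\le C'\mu\}
\]
has probability at least $0.4$ for all $i\ge1$.

Let $f(t)=(t^2+\mu^2)^{1-\alpha}$. Then
\[
|f'(t)|\le2(t^2+\mu^2)^{1/2-\alpha},\qquad f''(t)\ge(1-2\alpha)(t^2+\mu^2)^{-\alpha}>0.
\]
Given $\F_i$, the variable $\Delta^+$ is distributed as $A+\mu\sqrt{N(d)}\,\zeta$, where $A=\Delta-\mu d$ and $\zeta$ is standard normal. On $\mathcal E_i$, all $t$ with $|t-A|\le\sqrt2\mu$ satisfy $t^2+\mu^2\le Cd^2$, so $N(d)f''(t)\ge c$.

Expand $f$ at $A$. The linear term has mean zero and the remainder is nonnegative. Keeping the remainder only on $\{|\zeta|\le1\}$, and then using convexity, we obtain
\[
\E_if(\Delta^+)\ge f(A)+c\mu^2\mathbf 1_{\mathcal E_i}
\ge f(\Delta)-C\mu(\Delta^2+u^2+\mu^2)^{1-\alpha}+c\mu^2\mathbf 1_{\mathcal E_i}.
\]
Take expectations. Jensen's inequality, the identity $\Delta=w-x+\beta u$ and \eqref{rb} give
\[
c\mu^2\le\E f(\Delta_{i+1})-\E f(\Delta_i)+C\mu\big(\E|w_i-x_i|^2+\mu^2\big)^{1-\alpha}.
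\]
Average over $1\le i\le n$ and let $n\to\infty$. Since $\E f(\Delta_i)$ is bounded,
\[
\limsup_{i\to\infty}\E|w_i-x_i|^2\ge c\mu^{1/(1-\alpha)}-\mu^2.
\]
The last term is negligible because $1/(1-\alpha)<2$.\qed

\section{Proof of Theorem~\ref{nonconvex}}\label{app:nonconvex}
Suppose $\nabla^2J\succeq\nu I$ outside the ball of radius $r_1$ about zero. A segment that meets this ball has at most $2r_1$ of its length inside it. Integrating the Hessian along the segment from $x$ to $z$ gives
\begin{equation}\label{far}
P(z,x)\ge\tfrac\nu2\|z-x\|^2\quad\text{if}\quad
\max\{\|x\|,\|z\|\}\ge r_2:=r_1+4r_1(\nu+\delta)/\nu.
\end{equation}
In particular, $J$ is coercive and its stationary points form a nonempty compact set. They are isolated, so there are finitely many.

\subsection{Part (a)}
\paragraph{A weighted distance.} Translate so that the stationary point is zero. It is the global minimizer, so its Hessian is positive definite. After decreasing $\nu$, we may assume $\nabla^2J\succeq\nu I$ on a ball of radius $r_0\in(0,r_2)$ about zero.

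Write $X=(x,z)$ and $\mathcal J(X)=J(x)+J(z)$. The inequality in \eqref{far} holds for all $X$ outside the compact set
\[
\mathcal S=\{X:r_0\le\max\{\|x\|,\|z\|\}\le r_2\}.
\]
On $\mathcal S$ we have $\|\nabla\mathcal J\|^2\ge\gamma_0$ for some $\gamma_0>0$. Choose a smooth nondecreasing function $\varphi$, constant for large arguments, with $\varphi'\ge(2\delta+\nu)/\gamma_0$ on $\mathcal J(\mathcal S)$. Set
\[
\Omega(X)=e^{\varphi(\mathcal J(X))},\qquad\Psi(X)=\|z-x\|^2\,\Omega(X).
\]
The weight $\Omega$ is positive, twice continuously differentiable, and constant outside a ball. Hence $c\|\Delta\|^2\le\Psi\le C\|\Delta\|^2$ and $\|\nabla\Psi\|\le C\|\Delta\|$. Using $P(z,x)\ge-\delta\|\Delta\|^2$ on $\mathcal S$, we find that everywhere
\begin{equation}\label{drift}
\ip{\nabla\Psi}{\nabla\mathcal J}=\Omega\big(2P(z,x)+\|\Delta\|^2\varphi'(\mathcal J)\|\nabla\mathcal J\|^2\big)\ge\nu\Psi.
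\end{equation}

For all $X$ and $Y$,
\[
|\Omega(X+Y)-\Omega(X)|\le\frac{C\|Y\|}{1+\|X\|},\qquad
|\Omega(X+Y)-\Omega(X)-\ip{\nabla\Omega(X)}Y|\le\frac{C\|Y\|^2}{(1+\|X\|)^2}.
\]
For $X$ in a fixed ball, these follow from the bounded derivatives of $\Omega$. For large $X$, the left sides are bounded, and they vanish unless $\|Y\|\ge\|X\|/2$.

Take $Y=X^+-X$ and write $\|\Delta^+\|^2=\|\Delta\|^2+2\ip\Delta{\Delta^+-\Delta}+\|\Delta^+-\Delta\|^2$. The two bounds on $\Omega$ yield
\begin{equation}\label{taylor}
\Psi(X^+)\le\Psi(X)+\ip{\nabla\Psi(X)}Y+C\|\Delta^+-\Delta\|^2+\frac{C\|\Delta\|^2\|Y\|^2}{(1+\|X\|)^2}.
\end{equation}

\paragraph{One step.} Since $\|\psi-z\|\le\|u\|$, Lemma~\ref{ext} and Assumption~\ref{A3} give
\begin{gather*}
\|\E_iY+\mu\nabla\mathcal J(X)\|\le\mu\delta\|u\|,\qquad
\E_i\|Y\|^2\le C\mu^2(1+\|X\|^2+\|u\|^2),\\
\E_i\|\Delta^+-\Delta\|^2\le C\mu^2(\|d\|^2+\|d\|).
\end{gather*}
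Also $\|d\|\le\|\Delta\|+\|u\|$ and $\|\Delta\|\le\sqrt2\|X\|$. Combining these with \eqref{drift} and \eqref{taylor},
\begin{align}
\E_i\Psi(X^+)&\le(1-\mu\nu)\Psi+C\mu\|\Delta\|\|u\|
+C\mu^2\big(\|\Delta\|^2+\|u\|^2+\|\Delta\|+\|u\|\big)\notag\\
&\le(1-\mu\nu/2)\Psi+C\mu(\|u\|^2+\mu^2).\label{Psirec}
\end{align}
The second line uses Young's inequality and holds for small $\mu_0$.

\paragraph{Bounding $u_i$.} By \eqref{far}, $\ip z{\nabla J(z)}\ge\frac\nu2\|z\|^2-C$. Lemma~\ref{ext} then gives, for small $\mu_0$,
\begin{align*}
\E_i\|z^+\|^2&\le(1-\mu\nu/2)\|z\|^2+C\mu(1+\|u\|^2),\\
\E_i\|u^+\|^2&\le\beta\|u\|^2+C(\mu^2/b)(1+\|z\|^2+\|u\|^2).
\end{align*}
Let $\bar Z_n$ and $\bar U_n$ be the maxima of $\E\|z_i\|^2$ and $\E\|u_i\|^2$ over $i\le n$. Since $u_0=0$,
\[
\bar Z_n\le\|x_0\|^2+C(1+\bar U_n),\qquad\bar U_n\le C(\mu/b)^2(1+\bar Z_n+\bar U_n).
\]
For small $\mu_0$, it follows that $\bar U_n\le C(1+\|x_0\|^2)\mu^2/b^2$ for all $n$. Iterating \eqref{Psirec} from $\Psi(X_0)=0$ gives a bound of the same form for $\E\|\Delta_i\|^2$. Part (a) follows from $w-x=\Delta-\beta u$.

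\subsection{Part (b)}
The map $\mathcal T(x)=x-\mu\nabla J(x)$ is a $C^1$ diffeomorphism, and $J(\mathcal Tx)\le J(x)-\frac\mu2\|\nabla J(x)\|^2$. Every orbit is therefore bounded, its steps tend to zero, and its limit points are stationary. As there are finitely many stationary points, every orbit converges to one of them.

If all stationary points had positive definite Hessians, their basins of attraction would partition $\R^M$ into two or more nonempty open sets, which is impossible. So at some stationary point $w^*$ the smallest Hessian eigenvalue is $-\lambda<0$. Let $2c$ be the least distance between two stationary points.

The noiseless momentum map on $(z,u)$ is $C^1$ and fixes $(w^*,0)$. The eigenvalues of its derivative there are the roots of $\pi_{\lambda'}$ in \eqref{char}, as $\lambda'$ ranges over the eigenvalues of $\nabla^2J(w^*)$. For $\lambda'>0$, these roots lie in $(0,1)$ by Lemma~\ref{imp}(i). For $\lambda'=-l<0$,
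\[
\pi_{-l}(0)>0,\qquad\pi_{-l}(1)<0,\qquad\pi_{-l}(1+\mu l)=\beta'\mu^2l^2>0.
\]
So the spectral radius is strictly less than $1+\mu\lambda$, the largest eigenvalue of $D\mathcal T(w^*)$. Choose $1<\rho_1<\rho_2<1+\mu\lambda$, with $\rho_1$ above this spectral radius and $\rho_2$ not an eigenvalue of $D\mathcal T(w^*)$.

We use the following consequence of the strong unstable manifold theorem \citep[Section~5]{hps}. Suppose a $C^1$ diffeomorphism $\mathcal T$ fixes $w^*$, and $D\mathcal T(w^*)$ has an eigenvalue of modulus greater than $\rho_2>1$ and none of modulus $\rho_2$. Then there is $y\ne w^*$ with $\|\mathcal T^{-n}y-w^*\|=O(\rho_2^{-n})$.

This point $y$ is not stationary, and $J(\mathcal Ty)<J(y)\le J(w^*)$. Its forward orbit thus converges to a stationary point other than $w^*$. Fix $k$ with $\|\mathcal T^ky-w^*\|\ge3c/2$, and start both algorithms at $x_0=\mathcal T^{-n}y$. Then $x_{n+k}=\mathcal T^ky$.

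In a suitable norm, the momentum map multiplies the distance to $(w^*,0)$ by at most $\rho_1$ on a neighborhood of that point. For large $n$, induction keeps the first $n+k$ momentum iterates in this neighborhood and gives
\[
\|w_{n+k}-w^*\|=O(\rho_1^{n+k}\rho_2^{-n})\longrightarrow0.
\]
Hence $\|w_{n+k}-x_{n+k}\|\ge c$ for all large $n$, while $x_0\to w^*$.\qed

\end{document}
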